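# A Polynomial Lower Bound for Randomized Newton-Oracle Methods in Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel functions are designed to reduce the number of Newton systems that an interior-point method (IPM) has to solve. We ask how far any design can reduce this number. We consider all algorithms that access the constraint matrix only through Newton systems and matrix-vector products. Scalings and right-hand sides are arbitrary, answers are exact, and randomization and unlimited side computation are allowed. We construct linear optimization (LO) problems of rank $m$, with real data and $n=m^{O(1)}$ variables, on which every such algorithm needs $\Omega((m/\log m)^{1/3})$ oracle calls to halve the duality gap, even from a point on the central path. To our knowledge, this is the first polynomial lower bound for randomized algorithms in this model. It does not match the $\widetilde O(\sqrt m)$ upper bound of Lee and Sidford.

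## 1. Introduction

Since the work of Karmarkar [13] and Renegar [20], the cost of an IPM has been measured by the number of linear systems it solves. Much effort has gone into choosing their right-hand sides. Peng et al. [19] and Bai et al. [5] derived them from kernel functions (KFs), and Darvay [7] from equivalent forms of the centering equation. Our starting point is the exponential-hyperbolic KF of [10], which gives $O(\sqrt n\log^2 n)$ systems per large update. Ai and Zhang [1] need $O(\sqrt n)$ systems per constant-factor reduction of the gap. Lee and Sidford [17] also vary the scalings and use random right-hand sides. They obtain $\widetilde O(\sqrt m)$, where $m$ is the rank of the constraint matrix.

The iteration counts observed in [10] barely grow with the dimension. This raises a question about the whole line of research: can some choice of scalings and right-hand sides guarantee a polylogarithmic count?

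The classical lower bounds do not decide this. Todd and Ye [22] proved an $\Omega(n^{1/3})$ bound for a class of long-step primal-dual methods. The bounds in [2, 3, 9] concern methods that stay near a central path. Lower bounds for unrestricted algorithms are known when the matrix is accessed through products alone. See [8, 21] for randomized linear algebra and [14, 15] for deterministic algorithms for matrix games. A Newton system is a stronger query, since it applies an inverse with arbitrarily ill-conditioned weights.

We answer the question in the negative. The oracle in the following theorem is defined in Section 2.

**Theorem 1.1.** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently large $m$ there are $n\le m^{110}$ and a distribution on LO problems with $A\in\mathbb R^{m\times n}$ of rank $m$, each supplied with a point $(x^0,y^0,s^0)$ on its central path. Any randomized algorithm that accesses $A$ only through the Newton oracle, and makes at most $c_0(m/\log m)^{1/3}$ calls, returns a dual feasible $y$ with*
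$$b^Ty\ \ge\ \mathrm{opt}-\tfrac12 (x^0)^Ts^0 \tag{1}$$
*with probability at most $1/10$.*

The theorem counts systems, each with one right-hand side. It does not apply to methods that work with the entries of an inverse, such as the recent algorithm of Jiang, Kyng and Zöcklein [12].

The proof hides a pointer-chasing problem [18] among redundant constraints. Redundant constraints were used in [9] to bend the central path; here they conceal the constraints that matter. As in [21], we track the conditional distribution of a Gaussian matrix. An exact Newton system multiplies its density by a determinant, as in the Kac–Rice formula [4]. The main new step is to cancel this determinant by volume sampling [6], so that the conditional distribution stays exactly Gaussian.

Section 2 describes the model. Section 3 constructs the problems and gives their properties. Section 4 proves the lower bound, and Section 5 contains concluding remarks.

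We use the following notation. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The matrix $P_X$ is the orthogonal projection onto the subspace $X$. The $e_i$ are the unit vectors, $e$ is the all-one vector, and $\varphi$ is the standard normal density. The letter $C$ denotes absolute constants. Throughout, $m$ is sufficiently large.

## 2. Preliminaries

We consider the pair
$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$
with optimal value $\mathrm{opt}$. A feasible triple is on the central path if $xs=\mu e$ for some $\mu>0$, where products of vectors are componentwise. Every feasible triple whose gap is at most $\frac12(x^0)^Ts^0$ satisfies (1).

Search directions are obtained from systems of the form
$$A\Delta x=r_p,\qquad A^T\Delta y+\Delta s=r_d,\qquad s\Delta x+x\Delta s=r_c. \tag{2}$$
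A KF $\psi$ corresponds to $r_p=0$, $r_d=0$ and $r_c=-\mu v\psi'(v)$, where $v=\sqrt{xs/\mu}$. With $D=\mathrm{diag}(x/s)$, system (2) reduces to
$$ADA^T\Delta y=r_p+A(Dr_d-r_c/s),$$
and $\Delta x,\Delta s$ follow from $A^T\Delta y$.

The **Newton oracle** accepts two kinds of calls.

- A *Newton call* specifies a positive diagonal matrix $D$ and vectors $f,g$. It returns $y=(ADA^T)^{-1}(f+Ag)$ and $A^Ty$.
- A *product call* specifies $y\in\mathbb R^m$ and $x_1,\dots,x_m\in\mathbb R^n$. It returns $A^Ty$ and $Ax_1,\dots,Ax_m$.

In both cases $y$ is the *direction* of the call. One Newton call solves (2), and one product call can read any $m$ columns of $A$.

> **Algorithm: generic Newton-oracle method**
>
> **Input:** $b$, $c$, $(x^0,y^0,s^0)$ and a random seed.
>
> **for** $q=1,\dots,k$ **do** choose a call and receive its exact answer.
>
> **Output:** a vector $y\in\mathbb R^m$.

The calls and the output are arbitrary Borel functions of the input and the earlier answers. No neighborhood, proximity function or step-size rule is imposed.

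We need three known facts.

**Lemma 2.1.** *Let $Q,Q'$ be polynomials of degree at most two in a standard Gaussian vector of any dimension.*

*(i) For all $t>0$, $\Pr[|Q|>t\|Q\|_2]\le C\exp(-t/C)$ (see [11, Chapter 6]).*

*(ii) If $\operatorname{Var}Q>0$, the total variation distance between the laws of $Q$ and $Q'$ is at most $C\big(\|Q-Q'\|_2/\sqrt{\operatorname{Var}Q}\big)^{1/4}$ (a weak form of the main estimate of [16]).*

**Lemma 2.2** (Vapnik–Chervonenkis [23]). *Take $N$ independent samples from a distribution on $\mathbb R^d$. With probability at least $1-8(N+1)^{d+1}\exp(-N\epsilon^2/32)$, the empirical and true measures of every half-space differ by at most $\epsilon$.*

## 3. The hard problems and their properties

Choose a prime $p$ between $(m\log^2m)^{1/3}$ and twice this number. Put
$$\delta=p^{-10},\quad J=\lceil\log_2(6/\delta)\rceil,\quad T=\Big\lfloor \frac p{10J}\Big\rfloor,\quad M=Tp,$$
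$$R=2p^{11},\quad N=m^{100},\quad L=10\sqrt{\log N},\quad\sigma=2/L,\quad\lambda=10^{-4}.$$
Then $TM\le m$ and $T=\Theta((m/\log m)^{1/3})$.

Let $\Omega=\{0,\dots,T-1\}\times\mathbb F_p$, a set of $M$ points. The *line* through $u=(i,h)$ with slope $\alpha\in\mathbb F_p$ is
$$\{(i',\,h+\alpha(i'-i)):0\le i'<T\}.$$
The lines of one slope partition $\Omega$ into $p$ sets of size $T$. Two different lines through $u$ meet only at $u$.

**Lemma 3.1.** *There are nonempty sets $\Sigma_1,\dots,\Sigma_R\subset\mathbb F_p$, each of size at most $J$, such that every $Z\subset \mathbb F_p$ with $|Z|\le p/2$ contains $\Sigma_j$ for at most $\delta R$ indices $j$.*

*Proof.* Form each $\Sigma_j$ from $J$ independent uniform elements. For fixed $Z$, the number of indices in question is binomial with mean at most $\delta R/6$. By Chernoff's bound it exceeds $\delta R$ with probability at most $2^{-\delta R}=2^{-2p}$. There are at most $2^p$ sets $Z$. ∎

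For $a\in\mathbb F_p$, let $S(u,j,a)$ be the union of the lines through $u$ with slopes in $\Sigma_j+a$.

**Variables and basic constraints.** We describe $(D)$. There is one variable $y_{t,u}$ for each *node* $(t,u)\in\{1,\dots,T\}\times\Omega$, and we call $t$ its *layer*. There are also $m-TM$ dummy variables, each restricted to $[0,1]$. Fix $u_1\in\Omega$. We maximize $y_{1,u_1}$ and impose
$$y_{t,u}\ge0,\qquad \sum_{u\in\Omega}y_{t,u}\le1\quad\text{for each }t. \tag{3}$$
For every $(t,u,u',j,a)$ with $t<T$, $u,u'\in\Omega$, $j\le R$ and $a\in\mathbb F_p$, we add a *block* of $N$ constraints
$$y_{t+1,u'}+\sum_{w\in S(u,j,a)}(1+\sigma G_{iw})\,y_{t,w}\ \ge0,\qquad i=1,\dots,N. \tag{4}$$
Each block has its own matrix $G$ of independent standard normal entries.

**Planting.** For each $t<T$, draw a uniform permutation $\pi_t$ of $\Omega$ and uniform indices $j(t,u)\in\{1,\dots,R\}$, all independent. We call these the *labels*. The node $(t,u)$ owns the $p$ blocks
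$$(t,\,u,\,\pi_t(u),\,j(t,u),\,a),\qquad a\in\mathbb F_p.$$
In each owned block, choose one row $i$ uniformly and redraw the single entry $G_{iu}$ so that $1+\sigma G_{iu}$ is uniform on $[-1,-1+1/p]$. The new entry lies in $[-L,L]$. The *hidden path* is defined by $u_{t+1}=\pi_t(u_t)$.

**The starting point.** Write the $n_1$ basic constraints defined so far as $s_i(y)=c_i-a_i^Ty\ge0$. Put
$$y^0=\frac e{2M},\qquad \mu=\frac1{60Mn_1},\qquad n_0=66Mn_1,$$
$$s_i^0=s_i(y^0),\qquad x_i^0=\frac{\mu}{s_i^0},\qquad a_0=\frac1{n_0}\Big(b-\sum_{i=1}^{n_1}x_i^0a_i\Big).$$
If $s_i^0\le0$, we set $x_i^0=0$, so that the data are always defined. Finally, add $n_0$ copies of the constraint
$$a_0^T(y-y^0)\le\mu, \tag{5}$$
each with starting primal value $1$. Since $n_1\le3m+2p^{17}N$, we have $n=n_0+n_1\le m^{110}$.

Call the instance *regular* if all unplanted coefficients $1+\sigma G_{iw}$ lie in $[1/2,3/2]$. There are at most $N^2$ of them, and each fails with probability at most $2N^{-3}$. So the instance is regular with probability at least $1-2/N$.

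**Lemma 3.2.** *In a regular instance, $A$ has rank $m$, the starting point is on the central path, and $\mathrm{opt}=1$. Every feasible $y$ satisfying (1) has $y_{T,u_T}\ge1/5$.*

*Proof.* The constraints $y\ge0$ give the rank. All basic slacks satisfy $s_i^0\ge1/(2M)$. By construction, $Ax^0=b$ and $x^0s^0=\mu e$. The gap is $n\mu\le1.2$.

If $y$ satisfies the basic constraints, then $s_i(y)\le3$ for $i\le n_1$. Hence
$$n_0a_0^T(y-y^0)=b^T(y-y^0)+\sum_{i\le n_1}x_i^0\big(s_i(y)-s_i^0\big)\le1+6Mn_1\mu=n_0\mu .$$
Thus (5) is redundant.

The indicator vector of the hidden path is feasible. Indeed, a negative coefficient of $y_{t,u_t}$ is at least $-1$, and it occurs only in rows containing $y_{t+1,u_{t+1}}$. Therefore $\mathrm{opt}=1$.

A point $w\ne u$ belongs to $S(u,j,a)$ for at most $J$ values of $a$. Averaging the $p$ planted constraints of $(t,u)$ gives
$$y_{t+1,\pi_t(u)}\ \ge\ \Big(1-\frac1p\Big)y_{t,u}-\frac{3J}{2p}\sum_{w\ne u}y_{t,w}\ \ge\ y_{t,u}-\frac{2J}p .$$
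Condition (1) implies $y_{1,u_1}\ge0.4$, and $2JT/p\le0.2$. This proves the last claim. ∎

## 4. Analysis of the algorithm

We first study a single block. Dividing its coefficient matrix by $\sigma$, we write it as
$$W=\overline W+G\in\mathbb R^{N\times(d+1)},\qquad d\le m.$$
Here $\overline W$ is fixed and the columns are numbered $0,\dots,d$. Column $0$ corresponds to $y_{t+1,u'}$ and column $1$ to $y_{t,u}$. Column $0$ of $G$ is zero.

Under the law $\mathbb P_0$, all other entries of $G$ are independent standard normals. Under $\mathbb P_1$, the entry $G_{i1}$ of one uniformly chosen row is redrawn from a density $\nu$ supported on $[-L,L]$.

A deterministic strategy makes at most $m$ adaptive *probes* of two kinds.

- A *Newton probe* specifies $H\succ0$, a positive diagonal $D$ and vectors $f,g$. It returns $z=(H+W^TDW)^{-1}(f+W^Tg)$ and $Wz$.
- A *product probe* specifies $z,x_1,\dots,x_m$. It returns $Wz$ and all $W^Tx_j$.

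Let $z_q$ be the vector $z$ of probe $q$, and let $Y_q=\operatorname{span}(e_0,z_1,\dots,z_q)$.

### 4.1. What a Newton system reveals

The expansion of a determinant in principal minors gives
$$\det(H+W^TDW)=\det H\sum_{B\subset\{1,\dots,N\}}\det(W_BH^{-1}W_B^T)\prod_{i\in B}D_{ii}, \tag{6}$$
where $W_B$ consists of the rows in $B$. Only sets with $|B|\le d+1$ contribute.

For the analysis, we keep a *record* that contains more than the answers. After each Newton probe whose answer was not already determined by the record, we draw $B$ with probability proportional to its term in (6). We then add $B$ and $W_B$ to the record. The strategy does not use this extra information.

Let $X_q\subset\mathbb R^N$ be spanned by all vectors $x_j$, $DWz-g$ and $e_i$ ($i\in B$) arising in the first $q$ probes. Then $\dim X_q\le q(m+2)$. Since $W^T(DWz-g)=f-Hz$, the record determines both $GP_{Y_q}$ and $P_{X_q}G$.

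**Lemma 4.1.** *Under $\mathbb P_0$, given the record after $q$ probes, $P_{X_q^\perp}GP_{Y_q^\perp}$ is a standard Gaussian map from $Y_q^\perp$ to $X_q^\perp$.*

*Proof.* We use induction on $q$. Write
$$W=W^\circ+U\Gamma V^T, \tag{7}$$
where $W^\circ$ is known, $U$ and $V$ are orthonormal bases of $X_q^\perp$ and $Y_q^\perp$, and $\Gamma$ is standard Gaussian. A product probe reveals linear functions of $\Gamma$ fixed by the record, so it preserves the claim.

Consider a Newton probe. Its vector $z$ minimizes
$$\tfrac12z^THz+\tfrac12(Wz)^TD(Wz)-f^Tz-g^TWz .$$
Substitute $z=z'+V\eta$ with $z'\in Y_q$, replace $Wz$ by $W^\circ z+U\zeta$, and minimize over $z'$. This gives a strictly convex quadratic $\phi(\eta,\zeta)$ that does not depend on $\Gamma$. The answer determines, and is determined by, the minimizer of $\phi$ subject to $\zeta=\Gamma\eta$. With $(\omega,\xi)=\nabla\phi(\eta,\zeta)$, this minimizer is characterized by
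$$\Gamma\eta=\zeta,\qquad\Gamma^T\xi=-\omega . \tag{8}$$
At the minimizer, $\xi=U^T(DWz-g)$.

If $\nabla\phi(0)=0$, the answer is already determined. In this case $\eta=0$ and $\xi=0$, and nothing changes.

Suppose that $\nabla\phi(0)\neq0$. Then $\eta\ne0$ and $\xi\ne0$ almost surely. Indeed, $\eta=0$ forces $\nabla_\eta\phi(0)+\Gamma^T\nabla_\zeta\phi(0)=0$. Likewise, $\xi=0$ forces the graph of $\Gamma$ to contain the nonzero unconstrained minimizer of $\phi$. Both events have probability zero.

By (8), the answer lies on the ellipsoid $\mathcal S=\{\omega^T\eta+\xi^T\zeta=0\}$. We compute the Jacobian of the map $\Gamma\mapsto(\eta,\zeta)\in\mathcal S$. Differentiating (8) gives
$$\Lambda_\Gamma(\dot\eta,\dot\zeta):=(\dot\zeta-\Gamma\dot\eta,\ \dot\omega+\Gamma^T\dot\xi)=(\dot\Gamma\eta,\ -\dot\Gamma^T\xi), \tag{9}$$
where $(\dot\omega,\dot\xi)=\nabla^2\phi\,(\dot\eta,\dot\zeta)$. The right side is a linear function of $\dot\Gamma$ that depends only on the answer. Its image is the kernel of $\ell(r,r')=\xi^Tr+\eta^Tr'$.

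Substituting $\dot\zeta=\Gamma\dot\eta+r$ shows that $|\det\Lambda_\Gamma|=\det H_\Gamma$, where $H_\Gamma$ is the Hessian of $\eta\mapsto\phi(\eta,\Gamma\eta)$. Moreover, (8) gives
$$\ell\big(\Lambda_\Gamma(\dot\eta,\dot\zeta)\big)=\xi^T\dot\zeta+\omega^T\dot\eta+\eta^T\dot\omega+\zeta^T\dot\xi .$$
This is the differential of the equation of $\mathcal S$, and it depends only on the answer. Hence $\Lambda_\Gamma$ maps the tangent space of $\mathcal S$ onto $\ker\ell$, with absolute determinant
$$\det H_\Gamma\cdot\|\ell\|/\|\ell\circ\Lambda_\Gamma\|.$$
So on each affine fiber (8), the normal Jacobian of the answer map is a constant divided by $\det H_\Gamma$. By the coarea formula, the conditional density on the fiber is proportional to
$$\exp(-\|\Gamma\|_F^2/2)\det H_\Gamma .$$

The matrix $H_\Gamma$ is the Schur complement of the $Y_q$-block of $H+W^TDW$, and that block is known. Thus $\det H_\Gamma$ is a constant multiple of (6).

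Now condition on $B$. This multiplies the density by the term of $B$ in (6) and divides it by the whole sum, so the determinant cancels. The remaining factor depends only on $W_B$, and it becomes constant when $W_B$ is revealed. What is left is the Gaussian density on the affine space of matrices with the recorded values of $GP_{Y_{q+1}}$ and $P_{X_{q+1}}G$. ∎

The space $X_q$ itself depends on $G$. The next lemma shows that it cannot align strongly with the unexplored part of $G$.

**Lemma 4.2.** *With $\mathbb P_0$-probability at least $1-1/N$, we have $\|P_{X_q}GP_{Y_q^\perp}\|\le N^{0.3}$ for all $q\le m$.*

*Proof.* Consider one probe in the coordinates (7). For a Newton probe, $\xi=\xi_0+F'\eta+F\Gamma\eta$, where $\xi_0,F',F$ are fixed by the record. Hence $X_{q+1}\cap X_q^\perp$ is contained in
$$V_0+\operatorname{span}(F\Gamma\eta),$$
where $V_0$ is spanned by $\xi_0$, the columns of $F'$ and the vectors $U^Te_i$ for $i\in B$. Its dimension is at most $2m+2$. For a product probe the same description holds with $F=0$ and $V_0$ spanned by the $U^Tx_j$.

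Fix a possible value of $B$, without conditioning on it, and replace $F$ by $P_{V_0^\perp}F$. Let $K=\lceil\sqrt N\rceil$. Split the singular value decomposition as $F=F_1+F_2$, where $F_1$ contains the $K$ largest singular values. Let $\sigma_K$ be the smallest of these, and let $\Pi$ project onto the corresponding $K$ right singular vectors. Put $V_1=V_0+\operatorname{range}F_1$ and $\kappa=m^2\log^2N$.

We claim that
$$\|\Gamma^TE\Gamma-(\operatorname{tr}E)I\|\le\kappa\|E\|_F\qquad\text{for }E\in\{P_{V_1},\Pi,F_2\}. \tag{10}$$
Each entry on the left is a centered quadratic with variance at most $2\|E\|_F^2$. By Lemma 2.1(i), its absolute value exceeds $m\log^2N\,\|E\|_F$ with probability at most $C\exp(-m\log^2N/C)$. Take a union bound over entries, probes and the at most $(N+1)^{m+1}$ sets $B$. Then (10) holds in all cases with probability at least $1-1/N$.

Assume (10), and let $x=v_0+\alpha F\Gamma\eta$ be a unit vector with $v_0\in V_0$. Then $x=P_{V_1}x+\alpha F_2\Gamma\eta$. The three cases of (10) give, for every $\eta$,
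$$\|\Gamma^TP_{V_1}x\|\le\sqrt{3K},$$
$$1\ge\|\alpha F\Gamma\eta\|\ge|\alpha|\sigma_K\sqrt{K/2}\,\|\eta\|,$$
$$\|P_{\eta^\perp}\Gamma^TF_2\Gamma\eta\|\le\kappa\sigma_K\sqrt N\|\eta\|.$$
Consequently $\|P_{\eta^\perp}\Gamma^Tx\|\le\sqrt{3K}+\kappa\sqrt{2N/K}\le4\kappa N^{1/4}$. The spaces $Y_q$ increase, so summing over the probes gives the bound $4m\kappa N^{1/4}\le N^{0.3}$. ∎

### 4.2. Hiding one constraint

We now show that a planted entry stays invisible while $e_1$ is nearly orthogonal to $Y_q$. The statement also covers the *next* direction $z_{q+1}$, on which no condition is imposed. This is what prevents a single Newton system from running along the hidden path.

**Theorem 4.3.** *Let $q<m$. Let $\mathcal E$ be an event determined by the first $q$ answers and by $z_{q+1}$, on which $\|P_{Y_q}e_1\|^2\le\lambda$. Then*
$$\mathbb P_1(\mathcal E)\ \ge\ \mathbb P_0(\mathcal E)-4N^{-1/20}\ \ge\ \mathbb P_0(\mathcal E)-\delta .$$

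*Proof.* We have
$$\mathbb P_1(\mathcal E)=\mathbb E_0\Big[\mathbf 1_{\mathcal E}\,\frac1N\sum_{i=1}^N\frac{\nu(G_{i1})}{\varphi(G_{i1})}\Big]. \tag{11}$$
From now on we work under $\mathbb P_0$.

*Step 1: conditioning.* Fix a record after $q$ probes for which $\bar v=P_{Y_q}e_1$ satisfies $\|\bar v\|^2\le\lambda$. Put
$$\beta=\sqrt{1-\|\bar v\|^2},\qquad v=(e_1-\bar v)/\beta,\qquad h=G\bar v,\qquad\gamma=Gv .$$
Then $v$ is a unit vector orthogonal to $Y_q$, the vector $h$ is known, and $G_{i1}=h_i+\beta\gamma_i$.

Reveal $W'=W-\gamma v^T$. Let $D,g$ be the data of probe $q+1$; for a product probe take $D=I$ and $g=0$. Set
$$X=X_q+\operatorname{span}(g)+\operatorname{range}(DW'),$$
so that $\dim X\le2m^2$. Reveal also $\chi=P_X\gamma$, and let $\mathcal H$ denote all the information now available.

By Lemma 4.1, given $\mathcal H$, the vector $\gamma-\chi$ is standard Gaussian in $X^\perp$. Expanding $W^TDW$ and $W^Tg$ shows that $z_{q+1}$, and hence $\mathcal E$, is determined by $\mathcal H$ and the single number
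$$Q=\gamma^TD\gamma .$$

After discarding an $\mathcal H$-measurable event of probability at most $N^{-1/2}$, we may assume the following.

(a) $\|\chi\|\le2N^{0.3}$.

(b) On every interval, the empirical distribution of $h_1,\dots,h_N$ differs from the normal law with mean $0$ and variance $\|\bar v\|^2$ by at most $2N^{-0.4}$.

For (a), Lemma 4.2 bounds $P_{X_q}\gamma$. The rest of $\chi$ is standard Gaussian in dimension at most $m+2$, and Markov's inequality applies. Statement (b) follows from Lemma 2.2, which covers all $\bar v\perp e_0$ simultaneously.

*Step 2: typical rows.* All moments in this step are conditional on $\mathcal H$. Let $\rho_i=\|P_Xe_i\|^2$, and let $\partial_i$ denote differentiation along $P_{X^\perp}e_i$. Call $i$ *typical* if
$$\rho_i\le N^{-0.1},\qquad|\chi_i|\le N^{-0.1},\qquad\|\partial_iQ\|_2^2\le N^{-1/2}\operatorname{Var}Q .$$
Since $Q$ has degree two, $\sum_i\|\partial_iQ\|_2^2\le2\operatorname{Var}Q$. This variance is positive because $D\succ0$. Using also $\sum_i\rho_i=\dim X$ and (a), we see that at most $5N^{0.8}$ rows are not typical.

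Let $i$ be typical and $|w|\le2L$. The variable $\gamma_i$ is normal with mean $\chi_i$ and variance $1-\rho_i$. Its density at $w$ is therefore at least $(1-N^{-1/20})\varphi(w)$.

Given $\gamma_i=w$, the vector $\gamma$ has the law of $\gamma+\theta P_{X^\perp}e_i$, where $\theta=(w-\gamma_i)/(1-\rho_i)$. The corresponding value of $Q$ is
$$Q'=Q+\theta\,\partial_iQ+\tfrac12\theta^2\partial_i^2Q .$$
As $\partial_iQ$ is affine, both its $L^4$ norm and the constant $|\partial_i^2Q|$ are at most $C\|\partial_iQ\|_2$. Thus
$$\|Q'-Q\|_2\le CL^2N^{-1/4}\sqrt{\operatorname{Var}Q}.$$
Lemma 2.1(ii) now gives
$$\mathbb P_0(\mathcal E\mid\mathcal H,\gamma_i=w)\ge\mathbb P_0(\mathcal E\mid\mathcal H)-N^{-1/20}.$$

For $|\tau|\le L$, define
$$F_\tau(x)=\frac{\varphi((\tau-x)/\beta)}{\beta\varphi(\tau)}\ \mathbf 1\{|x|\le0.01\sqrt{\log N}\}.$$
Apply the two estimates above with $w=(\tau-h_i)/\beta$, which satisfies $|w|\le 2L$ whenever $F_\tau(h_i)\neq0$. The integrand of (11) then has conditional expectation at least
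$$\big(\mathbb P_0(\mathcal E\mid\mathcal H)-2N^{-1/20}\big)_+\int\nu(\tau)\,\frac1N\sum_{i\text{ typical}}F_\tau(h_i)\,d\tau . \tag{12}$$

*Step 3: averaging.* We have $F_\tau\le2\exp(0.01L\sqrt{\log N})=2N^{0.1}$.

By Bayes' formula, the mean of $F_\tau$ under the normal law in (b) equals $\Pr[|Z|\le0.01\sqrt{\log N}]$, where $Z$ is normal with mean $\tau\|\bar v\|^2$ and variance $\|\bar v\|^2\beta^2$. Here $|\mathbb EZ|\le0.001\sqrt{\log N}$, and the standard deviation is at most $0.01$. So this probability is at least $1-2N^{-0.4}$.

The superlevel sets of $F_\tau$ are intervals. By (b), passing to the empirical mean loses at most $4N^{-0.3}$. Deleting the atypical rows loses at most $10N^{-0.1}$. Hence the integral in (12) is at least $1-N^{-1/20}$, and (12) is at least $\mathbb P_0(\mathcal E\mid\mathcal H)-3N^{-1/20}$.

Taking expectations and including the discarded event proves the first inequality. The second holds because $4m^{-5}\le p^{-10}$. ∎

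### 4.3. Iteration complexity

We return to the full problem. Let $\mathbb P$ be the law constructed in Section 3, not conditioned on regularity. Fix the seed of the algorithm, and suppose that it makes $k$ calls with
$$k+1\le10^{-6}T. \tag{13}$$
Denote their directions by $y^1,\dots,y^k$. We treat the output as the direction $y^{k+1}$ of one additional product call.

For $u\in S\subset\Omega$, restrict $y^0,\dots,y^q$ to the coordinates $\{t\}\times S$. Let $\operatorname{lev}_q(t,u,S)$ be the squared norm of the projection of $e_u$ onto the span of these restrictions. Equivalently, with $0/0=0$,
$$\operatorname{lev}_q(t,u,S)=\max\Big\{y_{t,u}^2\Big/\sum_{w\in S}y_{t,w}^2:\ y\in\operatorname{span}(y^0,\dots,y^q)\Big\}.$$
This quantity is nondecreasing in $q$ and nonincreasing in $S$. Its sum over $u\in S$ is at most $q+1$.

We say that $(t,u)$ is *exposed* after $q$ calls if $\operatorname{lev}_q(t,u,S)>\lambda$ for more than half of the $p$ lines $S$ through $u$. Exposed nodes remain exposed. No node is exposed initially, since $1/T<\lambda$.

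**Lemma 4.4.** *After $k$ calls, at most $M/50$ nodes of each layer are exposed.*

*Proof.* Each of the $p^2$ lines contains at most $(k+1)/\lambda$ points with $\operatorname{lev}_k>\lambda$. Hence at most $2p(k+1)/\lambda$ nodes are exposed. By (13), this is at most $Tp/50$. ∎

For two distinct nodes in a layer $t<T$, let $\mathbb P^-$ be the law obtained by omitting their planted entries. All labels are still drawn as before. Put $\epsilon_1=4(k+1)p\delta$.

**Lemma 4.5.** *Let $1\le q\le k+1$. Let $\mathcal A$ be an event determined by the labels and $y^1,\dots,y^q$, on which neither of the two nodes is exposed after $q-1$ calls. Then $|\mathbb P(\mathcal A)-\mathbb P^-(\mathcal A)|\le\epsilon_1$.*

*Proof.* Fix the labels and all blocks but one. We first check that the algorithm is then a strategy of the kind studied above, with $k+3\le m$ probes of the remaining block.

Two initial product probes, with $z$ equal to the restriction of $y^0$ and to $0$, determine $s^0,x^0,a_0$ and $c$. Each product call needs one product probe. In a Newton call, the other constraints contribute a known positive definite matrix, because they include $y\ge0$. Eliminating the variables outside the block gives a Newton probe whose vector $z$ determines the entire direction. The quantity $\|P_Ye_1\|^2$ in Theorem 4.3 is exactly the value of $\operatorname{lev}$ for the node $(t,u)$ and the set $S$ of the block.

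Let $\mathcal A'$ be the part of $\mathcal A$ on which $\operatorname{lev}_{q-1}\le\lambda$ for all $2p$ blocks owned by the two nodes. Under $\mathbb P^-$, their indices $j(t,u)$ are independent of the run. An unexposed node $(t,u)$ has at most $p/2$ slopes whose lines satisfy $\operatorname{lev}_{q-1}>\lambda$. The set $S(u,j,a)$ can violate the bound only if $\Sigma_j+a$ consists entirely of such slopes. Lemma 3.1 therefore gives
$$\mathbb P^-(\mathcal A\setminus\mathcal A')\le2p\delta .$$

Now insert the $2p$ planted entries one at a time. By Theorem 4.3, each insertion lowers the probability of $\mathcal A'$ by at most $\delta$. Thus
$$\mathbb P(\mathcal A)\ge\mathbb P^-(\mathcal A)-4p\delta. \tag{14}$$

For the reverse inequality, let $\vartheta$ be the first call after which one of the two nodes is exposed, capped at $k+1$. Since $\mathcal A\subset\{\vartheta\ge q\}$, each event $\{\vartheta=q'\}\setminus\mathcal A$ satisfies the hypotheses of the lemma with $q'$ in place of $q$. These $k+1$ events partition the complement of $\mathcal A$. Applying (14) to each of them and summing completes the proof. ∎

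Define the *frontier* $f_q$ as the least $t<T$ such that $(t,u_t)$ is not exposed after $q-1$ calls. If there is no such $t$, put $f_q=T$. The next lemma says that the path cannot be predicted beyond the frontier.

**Lemma 4.6.** *Let $1\le q\le k+1$ and $t\le T$. If $Z\subset\Omega$ is determined by $y^1,\dots,y^q$, then*
$$\mathbb P(f_q<t,\ u_t\in Z)\le\frac2M\,\mathbb E|Z|+p^{-5}.$$

*Proof.* For $t'<t$, $u,w\in\Omega$ and $r\in\{u,w\}$, let $\mathcal A(t',u,w;r)$ be the event that

- $f_q=t'$ and $u_{t'}=u$;
- $(t',w)$ is not exposed after $q-1$ calls;
- $\pi_{t-1}\circ\dots\circ\pi_{t'}(r)\in Z$.

Suppose that $u\ne w$, and omit the planted entries of $(t',u)$ and $(t',w)$. Exchanging $\pi_{t'}(u)$ and $\pi_{t'}(w)$ then preserves the law and leaves the matrix unchanged. It also exchanges the events with $r=u$ and $r=w$. By Lemma 4.5,
$$\mathbb P\big(\mathcal A(t',u,w;u)\big)\le\mathbb P\big(\mathcal A(t',u,w;w)\big)+2\epsilon_1 .$$
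This inequality is trivial for $u=w$.

Sum it over $t',u,w$. On the left, Lemma 4.4 provides at least $M/2$ unexposed choices of $w$. On the right, the composition is a permutation, so at most $|Z|$ choices of $w$ contribute. Therefore
$$\frac M2\,\mathbb P(f_q<t,\ u_t\in Z)\le\mathbb E|Z|+2TM^2\epsilon_1 .$$
The claim follows from $4TM\epsilon_1\le p^{-5}$. ∎

*Proof of Theorem 1.1.* Call a layer $t<T$ *early* if $(t,u_t)$ becomes exposed at some call $q\le k$ with $f_q<t$. Apply Lemma 4.6 to the set of nodes of layer $t$ that become exposed at call $q$, and sum over $q$. By Lemma 4.4, layer $t$ is early with probability at most $1/25+p^{-4}$.

Suppose that $f_{k+1}=T$. Then every $(t,u_t)$ with $t<T$ becomes exposed at some call $q\le k$, and $f_q\le t$ at that call. Equality holds for at most one $t$ per call. So at least $T-1-k$ layers are early. Markov's inequality and (13) give
$$\mathbb P(f_{k+1}=T)\le\frac{(T-1)(1/25+p^{-4})}{T-1-k}\le0.05 .$$

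Let $Z=\{u:y^{k+1}_{T,u}\ge1/5\}$ if this set has at most five elements, and $Z=\emptyset$ otherwise. By Lemma 4.6,
$$\mathbb P(u_T\in Z)\le0.05+10/M+p^{-5}\le0.06 .$$
By Lemma 3.2 and (3), success on a regular instance implies $u_T\in Z$.

The distribution in the theorem is $\mathbb P$ conditioned on regularity. Under it, the success probability is at most $0.06/(1-2/N)\le1/10$ for every seed, and hence also for a random seed. Since $T=\Theta((m/\log m)^{1/3})$, condition (13) holds for all $k\le c_0(m/\log m)^{1/3}$, with a suitable $c_0>0$. ∎

**Corollary 4.7.** *Consider a feasible primal-dual IPM that uses $A$ only to solve one system (2) per inner iteration. Its KF, threshold, barrier updates and step sizes may be chosen adaptively and at random. On the problems of Theorem 1.1, with probability at least $9/10$, its gap still exceeds half the initial gap after $\lfloor c_0(m/\log m)^{1/3}\rfloor$ inner iterations.*

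*Proof.* Such a method is a Newton-oracle method, and a halved gap implies (1). ∎

The corollary applies to the algorithm of [10], with either its default or its practical step size. The normalization $\mu^0=1$ used there is obtained by dividing $b$ and $x^0$ by $\mu$.

## 5. Conclusions and remarks

No randomized method in the Newton-oracle model can halve the duality gap of every LO problem with polylogarithmically many calls. This rules out such a guarantee for every KF direction, and also for reweighting and sketching schemes built from Newton systems and products.

We have not determined the exact complexity. The exponent of $m$ proved here is $1/3$, while [17] achieves $1/2$. In our construction, surviving $k$ calls requires lines with about $k$ points, about $k\log k$ slopes to limit the loss per layer, and about $k$ layers. A better exponent would need a more economical way to hide a pointer.

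The instances have many more variables than equations. We made no attempt to optimize the bound $n\le m^{110}$, and they are too large for numerical tests. It remains to find a comparable randomized lower bound when $n=O(m)$.

## References

1. W. Ai, S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM J. Optim.* 16 (2005).
2. X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, arXiv:1708.01544.
3. X. Allamigeon, S. Gaubert, N. Vandame, No self-concordant barrier interior point method is strongly polynomial, arXiv:2201.02186.
4. J.-M. Azaïs, M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.
5. Y. Q. Bai, M. El Ghami, C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM J. Optim.* 15 (2004).
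6. M. Dereziński, M. K. Warmuth, Reverse iterative volume sampling for linear regression, *J. Mach. Learn. Res.* 19 (2018).
7. Zs. Darvay, New interior point algorithms in linear programming, *Adv. Model. Optim.* 5 (2003).
8. M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
9. A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.* 113 (2008).
10. S. Guerdouh, W. Chikouche, I. Touil, A primal-dual interior-point algorithm based on a kernel function with a new barrier term, *Stat. Optim. Inf. Comput.* 11 (2023).
11. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
12. S. Jiang, R. Kyng, G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403.
13. N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* 4 (1984).
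14. I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347.
15. G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria, *COLT*, 2025.
16. E. D. Kosov, Total variation distance estimates via $L^2$-norm for polynomials in log-concave random vectors, *Int. Math. Res. Not.* (2021).
17. Y. T. Lee, A. Sidford, Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves, arXiv:1910.08033.
18. N. Nisan, A. Wigderson, Rounds in communication complexity revisited, *SIAM J. Comput.* 22 (1993).
19. J. Peng, C. Roos, T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, *Math. Program.* 93 (2002).
20. J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Math. Program.* 40 (1988).
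21. M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *STOC*, 2018.
22. M. J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* 62 (1996).
23. V. N. Vapnik, A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971).
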